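# The Orientation Barrier in Safe Linear Bandits over Unknown Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a safe linear bandit, a learner solves an unknown linear program from noisy feedback, and pays in each round for lost reward and for violated constraints. Gangrade, Chen and Saligrama introduced a dual gap $\Gamma$ for this problem. They stated that doubly-optimistic play attains efficacy regret $O(\Gamma^{-1}\log^2T)$ and safety violation $\widetilde O(\sqrt T)$, even when more than $d$ constraints meet at the optimum.

We show that no algorithm has this guarantee, and determine what the gap does guarantee. On planar instances meeting all of their assumptions, every algorithm incurs efficacy regret $\Omega(T^{1/4}/\sqrt\Gamma)$, however unsafely it plays. Their own method incurs $\Omega(\sqrt{T/\log T})$ infinitely often on a single fixed instance. We then give an algorithm whose efficacy regret is $\widetilde O(T^{1/4}/\sqrt\Gamma)$ and whose violation is $\widetilde O(\sqrt T)$ for large $T$. Both rates are optimal up to logarithms, and neither depends on the dimension. Finally, when violations are penalised by their $h$th power, $0<h\le2$, we find the exact region of achievable exponents.

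## 1 Introduction

The **Safe Linear Bandit (SLB) problem** concerns a linear program $\max\langle\theta,x\rangle: Ax\le\alpha$ in $\mathbb R^d$, with optimum $x^*$, in which $\theta$ and some rows $a^i$ of $A$ are unknown. A learner plays actions $x_t$ and observes $\langle\theta,x_t\rangle$ and $Ax_t$ in noise. An action has inefficacy and violation
$$e(x):=\langle\theta,x^*-x\rangle_+,\qquad v(x):=\big(\max_i\langle a^i,x\rangle-\alpha^i\big)_+ .$$
The learner is judged by its *efficacy regret* $\mathscr E_T:=\sum_{t\le T}e(x_t)$ and its *safety violation* $\mathscr S_T:=\sum_{t\le T}v(x_t)$.

**Gaps and Degeneracy.** Gangrade, Chen and Saligrama (2024), henceforth GCS, identified a *precision barrier*: the optimum can only be located to accuracy $T^{-1/2}$, so one of the two costs must be $\Omega(\sqrt T)$. They proposed to charge this error entirely to safety. Their doubly-optimistic method, DOSS, is meant to miss $x^*$ on the side where the reward is higher.

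Their main result (Theorem 7.3; we use the numbering of the arXiv version) states that DOSS has $\mathscr E_T=O(\Gamma^{-1}d^2\log^2T)$ and $\mathscr S_T=\widetilde O(d\sqrt T)$. Here $\Gamma$ is a gap defined through sets of active constraints. Unusually for a logarithmic bound, the result expressly permits a *degenerate* optimum, at which more than $d$ constraints are active. Such optima arise, for instance, when a capacity exactly matches a demand, and they can have a constant gap. This leads to our question.

> What efficacy regret can be guaranteed over all instances with gap at least $\Gamma$, and at what cost in safety?

**Our Contributions** answer this up to logarithmic factors, for large $T$.

- **A constant gap does not give logarithmic efficacy regret.** Every algorithm incurs $\mathscr E_T=\Omega(T^{1/4}/\sqrt\Gamma)$ on some planar instance meeting the assumptions of GCS. This holds even if it is given a safe action and may ignore safety altogether (Theorem 3.1).
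- **Doubly-optimistic play does much worse.** On one fixed instance, DOSS almost surely has $\mathscr E_T=\Omega(\sqrt{T/\log T})$ for infinitely many $T$ (Theorem 3.3). So the stated bound for DOSS fails even if its constant may depend on the instance.
- **The rate $T^{1/4}/\sqrt\Gamma$ is attainable in every dimension,** together with $\mathscr S_T=\widetilde O(\sqrt T)$ and without any nondegeneracy assumption. The dimension enters only through a lower-order term (Corollary 6.2).
- **The tradeoff with safety can be determined exactly.** For $0<h\le2$, the pair $\mathscr E_T=\widetilde O(T^a)$, $\sum_tv(x_t)^h=\widetilde O(T^b)$ is attainable under a constant gap if and only if $a\ge1/4$, $b\ge1-h/2$ and $2a+b\ge1$ (Corollary 6.3).

**Technical novelty.** The lower bounds come from a second obstruction, which we call the *orientation barrier*. To miss $x^*$ on the side of higher reward, the learner must know which side that is. At a degenerate optimum, the reward may have an arbitrarily small slope $\Delta$ along a face of the action set while $\Gamma$ stays constant. Ignoring the sign of this slope costs $\Delta\sqrt T$, and learning it costs $1/\Delta$. The two balance at $T^{1/4}$.

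For the upper bound, we show that the gap makes the program exactly conic near $x^*$. We then sample a few directions shaped like the learner's own estimation error, magnify them until their rewards can be measured, and shift later actions along the best one. This avoids learning $\theta$ accurately in all $d$ directions.

### 1.1 Related Work

**Soft Roundwise Enforcement.** The metrics go back to Efroni et al. (2020) and Chen et al. (2022). Since GCS, Gangrade and Saligrama (2025) have obtained $\widetilde O(\sqrt{d^3T})$ bounds with an efficient sampling method. Ben Yahmed (2026) uses a gap of the GCS type to prove logarithmic regret for constrained contextual bandits, assuming a nondegenerate optimum. Our examples do not contradict that result, or the bound of GCS when exactly $d$ constraints are active. We know of no earlier polynomial lower bound on $\mathscr E_T$ alone under a constant gap.

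**Degeneracy and Optimism.** Degeneracy is known to hurt re-solving methods in revenue management (Bumpensanti and Wang, 2020), and Sankararaman and Slivkins (2021) delimit logarithmic regret for bandits with knapsacks. Budgets are hard in those problems, whereas Theorem 3.1 allows unlimited violation. Lattimore and Szepesvári (2017) show that optimism can lose a large constant factor in finite-armed linear bandits. In Theorem 3.3 the loss is polynomial in $T$.

**Borrowed Ideas.** Our hard instances combine the two-point precision argument of GCS with an uninformative action, as in dynamic pricing (Broder and Rusmevichientong, 2012). The use of Gaussian anticoncentration to find an optimistic direction comes from Thompson sampling (Agrawal and Goyal, 2013), and Gangrade and Saligrama (2025) boost it by resampling. Our shift mirrors the move towards a safe action made in hard enforcement (Amani et al., 2019). In that setting, Hutchinson et al. (2024) also remove $d$ from a leading term after an identification phase, under a gap between directions.

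## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, and $M(I)$ for the rows of $M$ indexed by $I$.

**Setting.** The matrix $A$ has $m$ rows, of which the first $U\ge1$ are unknown. The vector $\mathbf 1_U\in\{0,1\}^m$ indicates these rows. The remaining rows define a known polytope $\mathcal X$, and $\alpha$ is known. The program is feasible.

**Play.** In round $t$ the learner picks $x_t\in\mathcal X$, possibly at random. It observes $\langle\theta,x_t\rangle+w_t^0$, and $\langle a^i,x_t\rangle+w_t^i$ for each $i\le U$.

**Metrics.** Besides $\mathscr E_T$ and $\mathscr S_T$, we study $\mathscr S_T^h:=\sum_{t\le T}v(x_t)^h$, introduced in Appendix G of GCS. We write $\ell:=\max(e,v)$.

**Assumptions.** As in GCS, $\|\theta\|\le1$, $\|a^i\|\le1$, and $\mathcal X$ lies in the unit ball. Given the past and $x_t$, the noise satisfies $\mathbb E\exp\langle\phi,w_t\rangle\le\exp(\|\phi\|^2/2)$ for all $\phi\in\mathbb R^{U+1}$. Thus $e$ and $v$ are $1$-Lipschitz, vanish at $x^*$, and are at most $2$ on $\mathcal X$.

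Let $J$ be the set of constraints active at $x^*$. A *basic index set* (BIS) is a set $I$ of $d$ constraints. It is *optimal* if $I\subset J$, and *suboptimal* otherwise.

**Definition 2.1 (GCS).** For a BIS $I$ and $\zeta\ge0$, let
$$\mathcal T(\zeta;I):=\{x: Ax\le\alpha+\zeta\mathbf 1_U,\ A(I)x\ge\alpha(I)-\zeta\mathbf 1_U(I)\},\qquad P(\zeta;I):=\sup_{x\in\mathcal T(\zeta;I)}\langle\theta,x\rangle .$$
Let $\zeta_*(I)$ be the least $\zeta$ for which $\mathcal T(\zeta;I)$ is nonempty, or $\infty$ if there is none. When $\zeta_*$ is finite, let $\gamma(I):=\langle\theta,x^*\rangle-P(\zeta_*;I)$, and let $\mathfrak s(I)$ be the least constant with $P(\zeta;I)\le P(\zeta_*;I)+\mathfrak s(I)(\zeta-\zeta_*)$ for all $\zeta\ge\zeta_*$. Set
$$\eta_*(I):=\frac{\gamma(I)+\zeta_*(I)\mathfrak s(I)}{1+\mathfrak s(I)} .$$
The **gap** of the instance is the minimum of $\max(\zeta_*(I),\eta_*(I))$ over suboptimal BISs.

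Here $0\le\mathfrak s(I)<\infty$, because $P(\cdot;I)$ is nondecreasing, concave and piecewise linear on $[\zeta_*,\infty)$. Throughout, $\Gamma\in(0,1]$ denotes a lower bound on the gap. Our bounds involve one further parameter.

**Definition 2.2.** Let $W$ be the subspace orthogonal to the known rows in $J$. Let $C$ be the matrix of unknown rows in $J$, and $c$ the vector of their levels. The **slope** of the instance is
$$\sigma:=\sup\{\langle\theta,u\rangle:u\in W,\ \|Cu\|\le1\}.$$

The slope measures how much reward a unit error in the active constraints can cause to be gained or lost.

GCS make the following assumption. Our counterexamples satisfy it, and our upper bounds do not need it.

**Assumption 2.3 (Assumption 7.1 of GCS).** Every optimal BIS $I$ has $A(I)$ of rank $d$, and the constraint noise gives no mass to any subspace of dimension below $d$.

## 3 Impossibility of Logarithmic Efficacy Regret under a Constant Gap

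### 3.1 The Orientation Barrier

**Theorem 3.1.** *Let $\Gamma\le1/96$, $0<\sigma\le1/6$ and $T\ge\Gamma^{-2}$. For every algorithm there is an instance with $d=U=2$, gap at least $\Gamma$ and slope $\sigma$ on which, with probability at least $1/4$,*
$$\mathscr E_T\ge\min\Big\{\frac{\sigma\sqrt T}6,\ \frac1{1100\,\Gamma\sigma}\Big\}.$$
*The instance satisfies Assumption 2.3, and the origin is safe with margin $1/4$. For $\sigma=(\Gamma\sqrt T)^{-1/2}/14$, the bound equals $T^{1/4}/(84\sqrt\Gamma)$.*

*Proof Sketch.* Take $\mathcal X=[-\frac12,\frac12]\times[0,\frac12]$, with standard Gaussian noise, and write $x=(p,y)$. For $g=48\Gamma$, $\kappa=1/(4g\sqrt T)$ and $0\le\Delta\le g/4$, define two *tent instances* by
$$\theta=(\pm\Delta,\tfrac12),\qquad a^1=(g,\tfrac12\mp2g\kappa),\qquad a^2=(-g,\tfrac12\pm2g\kappa),\qquad\alpha^1=\alpha^2=\tfrac14. \tag{1}$$
The feasible set is a tent whose apex $x^*=(\pm\kappa,\frac12)$ touches the top of $\mathcal X$. The gap is at least $\Gamma$, however small $\Delta$ is.

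Every action has total inefficacy at least $\Delta(\kappa+|p|)$ across the two instances. The constraint feedback is too weak to tell them apart. The reward feedback does so only once $\sum p_t^2\gtrsim\Delta^{-2}$. The learner therefore pays $\Delta\min(\kappa T,\Delta^{-2})$, up to a constant. The proof is in §A. $\square$

### 3.2 The Safety Cost of Orientation

Learning the sign of the slope requires playing away from $x^*$, and such play may be unsafe. This gives a tradeoff, also proved in §A.

**Theorem 3.2.** *Let $0<h\le2$, $\Gamma\le1/96$, $T\ge\Gamma^{-2}$ and $\bar S\ge1$. Suppose an algorithm has $\mathbb P(\mathscr E_T\le\bar E,\ \mathscr S_T^h\le\bar S)\ge7/8$ on every instance with $d=U=2$ and gap at least $\Gamma$ that satisfies Assumption 2.3. Then*
$$\bar E\ge\frac{T^{1/4}}{84\sqrt\Gamma},\qquad\bar S\ge\frac{T^{1-h/2}}{32},\qquad\bar E^2\bar S\ge\frac T{400}.$$

In particular, a method that keeps the sum of squared violations polylogarithmic must have efficacy regret $\widetilde\Omega(\sqrt T)$ on some instance with constant gap. The usual analysis of optimistic methods bounds exactly this sum.

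### 3.3 Doubly-Optimistic Play on a Fixed Instance

The instances above depend on $T$. For DOSS, one instance suffices.

We first recall the method. Let $V_t=I+\sum_{s\le t}x_sx_s^\top$, and let $\hat\theta_t,\hat a_t^i$ be the $1$-regularised least squares estimates from the first $t-1$ rounds. Put
$$\sqrt{\omega_t}=1+\sqrt{\tfrac12\log\big((U+1)\sqrt{\det V_{t-1}}/\delta\big)},\qquad\varrho_t(x)=\sqrt{\omega_t\,x^\top V_{t-1}^{-1}x}.$$
DOSS maximises $\langle\hat\theta_t,x\rangle+\varrho_t(x)$ over the *permissible* $x\in\mathcal X$, namely those with $\langle\hat a^i_t,x\rangle-\varrho_t(x)\le\alpha^i$ for all $i\le U$.

**Theorem 3.3.** *Let $\mathcal X=[0,\frac12]^2$ and $\theta=(-10^{-4},\frac14)$, with the unknown constraint $a=(\frac14,\frac14)$ at level $\frac18$. Let the noise be independent centred Gaussian of any fixed variance. For every $\delta\in(0,1)$, DOSS satisfies*
$$\limsup_{T\to\infty}\frac{\mathscr E_T}{\sqrt{T/\log T}}>0\quad\text{almost surely.}$$

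The proof is in §B. The optimum $x^*=(0,\frac12)$ is unique. Hence every suboptimal BIS has $\zeta_*>0$ or $\gamma>0$, and the gap is positive. The three active rows are pairwise independent. To meet the noise clause of Assumption 2.3 literally, append the vacuous unknown constraint $\langle0,x\rangle\le1$, which does not affect the proof.

**Where the Earlier Argument Fails.** Lemma 7.2 of GCS asserts that an action of DOSS loses no reward if it saturates noisy versions of optimal BISs only. In our example, a point $(p,\frac12)$ with small $p>0$ saturates the top edge and a relaxed version of the unknown constraint. These form an optimal BIS. However, $\theta$ has a negative coefficient on $a$ in this basis, so relaxing the constraint *lowers* the reward at that vertex. Optimism does not prevent such play, because DOSS follows an optimistic estimate of $\theta$. When exactly $d$ constraints are active, LP duality rules out negative coefficients.

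## 4 Structural Consequences of the Gap

Although the gap gives no lower bound on the slope, it fixes the local geometry. Let $Q(\zeta):=\{x\in\mathcal X:\ell(x)\le\zeta\}$. The following lemmas are proved in §C.

**Lemma 4.1.** *Suppose the gap is at least $\Gamma$, and let $0<\zeta<\Gamma$.*

*(a) If $x\in Q(\zeta)$ and $j\notin J$, then $\langle a^j,x\rangle<\alpha^j-\zeta\mathbf 1_U^j$.*

*(b) $Q(\zeta)=x^*+\zeta K$, where $K:=\{u:A(J)u\le\mathbf 1_U(J),\ \langle\theta,u\rangle\ge-1\}$.*

*(c) If $x\in Q(\zeta)$, then $\|x-x^*\|\le2\zeta/\Gamma$.*

Parts (a) and (c) let us identify $J$ from coarse estimates. Part (b) lets us magnify a small error to scale $\Gamma$ without leaving $\mathcal X$. We use it in the following form.

**Lemma 4.2.** *Suppose the gap is at least $\Gamma$, and let $u\in W$.*

*(a) If $\|Cu\|_\infty\le\Gamma/2$ and $\langle\theta,u\rangle\ge-\Gamma/2$, then $x^*+u\in\mathcal X$, and every unknown constraint outside $J$ has slack more than $\Gamma/2$ there.*

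*(b) If $|\langle\phi,x\rangle|\le\beta$ for all $x\in\mathcal X$, then $|\langle\phi,u\rangle|\le4\beta\|Cu\|_\infty/\Gamma$. In particular, $C$ is injective on $W$, and $\sigma\le4/\Gamma$.*

## 5 A Probe-and-Shift Algorithm for Safe Linear Bandits

Our method, Probe-and-Shift Selection (PASS), takes the horizon $T$, a confidence $\delta$, an accuracy $\xi\le1$ and a probing budget $B\in[1,\sqrt T]$. Set
$$L=\log\frac{8(U+1)T}\delta,\qquad R=\sqrt{2L},\qquad k=\lceil3L\rceil,\qquad\varepsilon_i=2^{-i}\xi\sqrt U .$$

It uses a *$2$-barycentric spanner* of $\mathcal X$. This is a linearly independent subset of $\mathcal X$ in which every $x\in\mathcal X$ can be expanded with coefficients in $[-2,2]$. Every compact set has one (Awerbuch and Kleinberg, 2008).

**Algorithm 1: PASS$(T,\delta,\xi,B)$**

**Stage 1 (Identify).**
1. Play each spanner point $n_*=\lceil(2dR/\xi)^2\rceil$ times. Let $\hat\theta$ and the unknown rows of $\hat A$ interpolate the empirical means. Keep the known rows exact.
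2. Let $\hat x$ maximise $\langle\hat\theta,x\rangle$ subject to $\hat Ax\le\alpha+\xi\mathbf 1_U$.
3. Put $j$ in $\hat J$ if some $x\in\mathcal X$ with $\|x-\hat x\|\le\sqrt\xi$ has $\langle\hat a^j,x\rangle\ge\alpha^j-\xi\mathbf 1_U^j$.
4. Let $H$ be the affine space on which the known constraints in $\hat J$ are tight. If $H$ is a point, play it in all remaining rounds.
5. Let $\hat C,\hat c$ be the estimated unknown rows in $\hat J$ and their levels. Let $G$ be the pseudoinverse of $\hat C$ restricted to the direction space of $H$. Let $z_0$ minimise $\|\hat Cx-\hat c\|$ over $H$.

**Stage 2 (Probe).**
1. Draw independent standard Gaussian vectors $g_1,\dots,g_k$, and set $u_j=Gg_j$.
2. Let $\lambda\le1$ be the largest number such that all $2k$ probes $z_0\pm\lambda u_j$ lie in $\mathcal X$ and satisfy $\langle\hat a^i,x\rangle\le\alpha^i-\xi$ for every unknown $i\notin\hat J$.
3. For $n=1,\dots,\lceil B/\lambda\rceil$, play a *sweep* of all the probes. Let $\hat h_j$ be the difference of the mean rewards so far at $z_0+\lambda u_j$ and $z_0-\lambda u_j$, divided by $2\lambda$. Stop as soon as $\max_j|\hat h_j|\ge3\tau_n$, where $\tau_n=\lambda^{-1}\sqrt{L/n}$.
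4. If this rule fired, let $\bar u=\operatorname{sign}(\hat h_j)u_j$ for the maximising $j$. Otherwise let $\bar u=0$.

**Stage 3 (Shift).** For epochs $i=0,1,\dots$:
1. Play $\tilde z_i=z_i+2\varepsilon_i\bar u$ for $n_i=\lceil(4R/\varepsilon_i)^2\rceil$ rounds.
2. Let $\bar s_i$ be the mean feedback in this epoch from the unknown rows in $\hat J$. Set $z_{i+1}=\tilde z_i-G(\bar s_i-\hat c)$.

Play ends after $T$ rounds. If a step is undefined or prescribes a point outside $\mathcal X$, the method plays arbitrarily from then on. This does not happen on the high-probability event of §D.

## 6 Optimal Efficacy Regret and Safety Violation

In this section $\widetilde O$ hides only universal constants and powers of $L$, unless we say otherwise. Let $T_0:=dn_*=O(d^3L/\xi^2)$.

**Theorem 6.1.** *Consider an instance with gap at least $\Gamma$ and slope $\sigma$, and let $\xi\le\Gamma^2/(100R\sqrt U)$. With probability at least $1-\delta$, PASS satisfies*
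$$\mathscr E_T\le2T_0+\widetilde O\Big(1+\min\Big\{\sigma\sqrt T,\ \frac{\sqrt T}{B\,\Gamma\min(\sigma,1)}\Big\}\Big),\qquad\mathscr S_T\le2T_0+\widetilde O(\sqrt T),$$
*and $\mathscr S_T^h\le4T_0+\widetilde O(B/\Gamma^2+T^{1-h/2})$ for all $h\in(0,2]$.*

*Proof Sketch.* The error $z_i-x^*$ is essentially $G$ applied to averaged noise. It moves each active constraint by $O(\varepsilon_i)$ and the reward by $O(\sigma\varepsilon_i)$, with no factor of $d$. The directions $u_j$ have the same form, so one of them gains reward at rate $\Omega(\sigma)$. If probing finds it, the shift cancels all later inefficacy. If probing fails, then $\sigma$ is small. The proof is in §D. $\square$

For $B=\sqrt T$ and $\sigma\le1$, the main term is $\min\{\sigma\sqrt T,1/(\Gamma\sigma)\}$. This matches Theorem 3.1 in each of $T$, $\Gamma$ and $\sigma$, and it is at most the geometric mean $T^{1/4}/\sqrt\Gamma$. For $\sigma>1$ the main term is at most $1/\Gamma$. We obtain the following.

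**Corollary 6.2.** *With $B=\sqrt T$ and $\xi=\Gamma^2/(100R\sqrt U)$, on every instance with gap at least $\Gamma$, with probability at least $1-\delta$,*
$$\mathscr E_T=\widetilde O\Big(\frac{T^{1/4}}{\sqrt\Gamma}+\frac{d^3U}{\Gamma^4}\Big),\qquad\mathscr S_T=\widetilde O\Big(\sqrt T+\frac{d^3U}{\Gamma^4}\Big).$$

**Unknown Gaps.** PASS uses $\Gamma$ only through $\xi$. The choice $\xi=T^{-1/10}$ meets the hypothesis of Theorem 6.1 for all large $T$, and gives $T_0=\widetilde O(d^3T^{1/5})$. So both leading terms are attained without knowing $\Gamma$.

**Corollary 6.3.** *Fix $d,U\ge2$, $\Gamma\le1/96$, $\delta\le1/8$ and $h\in(0,2]$, and let constants depend on them. The bounds $\mathscr E_T=\widetilde O(T^a)$ and $\mathscr S_T^h=\widetilde O(T^b)$ can be guaranteed with probability $1-\delta$ on all instances with gap at least $\Gamma$ if and only if*
$$a\ge\tfrac14,\qquad b\ge1-\tfrac h2,\qquad2a+b\ge1 .$$

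*Proof.* Necessity follows from Theorem 3.2 and the remarks at the end of §A. For sufficiency, take $\xi$ as in Corollary 6.2 and $B=T^{\min(b,1/2)}$. The minimum in Theorem 6.1 is at most $\Gamma^{-1}\sqrt{T/B}\le\Gamma^{-1}T^a$. Also $B+T^{1-h/2}\le2T^b$. $\square$

## 7 Discussion

The dual gap governs the cost of identifying the active constraints, but it does not control the cost of deciding on which side of the optimum to err. At degenerate optima the second cost dominates, and the minimax efficacy regret is $T^{1/4}/\sqrt\Gamma$ up to logarithms. For $h\le1$ this rate is compatible with the best possible safety rate. For $h>1$ the two goals conflict.

Our bounds match only once $T$ exceeds a polynomial in $d$, $U$ and $1/\Gamma$. We have not optimised the term $d^3U/\Gamma^4$ or the logarithmic factors, and their correct orders remain open.

## A Proofs of the Lower Bounds

Besides the tent instances (1), we use the *point instances*, obtained by negating $a^1,a^2,\alpha^1,\alpha^2$. In both families $g\le\frac12$ and $\kappa\le\frac14$. The second coordinates $b_1,b_2$ of the rows in (1) lie in $[\frac14,\frac34]$, so the norm bounds hold. Superscripts $\pm$ refer to the two instances of a family.

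**Lemma A.1.** *Each tent or point instance has the unique optimum $(\pm\kappa,\frac12)$, gap at least $g/48=\Gamma$ and slope $\Delta/(\sqrt2g)$, and satisfies Assumption 2.3. In the point instances, $v(x)\ge g|p\mp\kappa|$.*

*Proof.* Put $\bar p=p\mp\kappa$ and $q=\frac12-y\ge0$. In a tent instance the two values $\langle a^i,x\rangle-\alpha^i$ are $g\bar p-b_1q$ and $-g\bar p-b_2q$. In a point instance they are negated, which gives $v\ge g|\bar p|$.

Measure $e$ against the feasible point $(\pm\kappa,\frac12)$. In both families,
$$v\ge g|\bar p|-\tfrac34q,\qquad e\ge\tfrac12q-\tfrac14g|\bar p| .$$
Thus $2v+3e\ge\frac54g|\bar p|$ and $v+4e\ge\frac54q$, and so
$$\ell\ge\tfrac14\max(g|\bar p|,q). \tag{2}$$
Every other feasible point therefore has $e>0$, which proves optimality and uniqueness.

The active rows are $a^1$, $a^2$ and $(0,1)$. They are pairwise independent, so Assumption 2.3 holds. The space $W$ is the horizontal axis, which gives the slope.

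A suboptimal BIS $I$ contains the known constraint of the left, right or bottom edge. So $\mathcal T(\zeta;I)$, when nonempty, is a segment of that edge, and (2) gives $\ell\ge g/16$ on it. As $\zeta$ grows, the endpoints of this segment move at speed at most $4$ on a vertical edge, and at most $1/g$ on the bottom edge. Hence $\mathfrak s(I)\le\max(2,\Delta/g)=2$.

If $\zeta_*(I)\ge g/16$, we are done. Otherwise the maximiser defining $P(\zeta_*;I)$ has $v<g/16$, so it has $e\ge g/16$. Then $\gamma(I)\ge g/16$ and $\eta_*(I)\ge g/48$. $\square$

**Lemma A.2.** *Let $\tau\le T$ be a stopping time such that $\Delta^2\sum_{t\le\tau}p_t^2\le1/8$ always. In either family, $|\mathbb P^+(F)-\mathbb P^-(F)|\le1/2$ for every event $F$ determined by the history up to $\tau$.*

*Proof.* The KL divergence between the two feedback laws at $(p,y)$ is
$$2\Delta^2p^2+16g^2\kappa^2y^2\le2\Delta^2p^2+\frac1{4T}.$$
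By the chain rule, the stopped histories have divergence at most $\frac14+\frac14$. Pinsker's inequality gives the claim. $\square$

**Proof of Theorem 3.1.** Use the tent instances with $\Delta=\sqrt2g\sigma\le g/4$. For every action,
$$e^+(x)+e^-(x)\ge\Delta\big[(\kappa-p)_++(\kappa+p)_+\big]=\Delta\max(2\kappa,\kappa+|p|). \tag{3}$$

Let $Z=\min(\kappa T,1/(8\Delta^2))$, and let $\tau$ be the first $t$ with $\sum_{s\le t}(\kappa+|p_s|)\ge Z$. Then $\tau\le T$. Since $|p_t|\le\frac12$ and $\Delta\le\frac18$,
$$\sum_{t\le\tau}p_t^2\le\tfrac12\big(Z+\tfrac12\big)\le\frac1{8\Delta^2}.$$

By (3), $\mathscr E_\tau^++\mathscr E_\tau^-\ge\Delta Z$ on every trajectory. Applying Lemma A.2 to $F=\{\mathscr E^+_\tau\ge\Delta Z/2\}$ gives
$$\mathbb P^+(\mathscr E^+_T\ge\Delta Z/2)+\mathbb P^-(\mathscr E^-_T\ge\Delta Z/2)\ge\tfrac12 .$$
One of these probabilities is at least $\frac14$. Finally,
$$\frac{\Delta Z}2=\min\Big\{\frac{\sqrt2\,\sigma\sqrt T}8,\ \frac1{768\sqrt2\,\Gamma\sigma}\Big\},$$
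which is at least the stated bound. $\square$

**Proof of Theorem 3.2.** The first bound follows from Theorem 3.1. For the others, use the point instances. Let $F^\pm$ be the set of trajectories whose costs, computed in instance $\pm$, are at most $\bar E$ and $\bar S$. Whenever Lemma A.2 applies to $F^+$, we have $\mathbb P^-(F^+)\ge\frac38$ and $\mathbb P^-(F^-)\ge\frac78$. Then $F^+\cap F^-$ is nonempty.

For the second bound, take $\Delta=0$ and $\tau=T$. Every action has $\max(v^+,v^-)\ge g\kappa=1/(4\sqrt T)$. A trajectory in $F^+\cap F^-$ therefore gives $2\bar S\ge T(4\sqrt T)^{-h}\ge T^{1-h/2}/16$.

For the third bound, take $\Delta=g/(5\sqrt{\bar S})$. Let $\tau$ be the first $t$ with $g^2\sum_{s\le t}p_s^2>2\bar S+\frac18$, or $T$ if there is none. One round adds at most $\frac1{16}$, so $g^2\sum_{t\le\tau}p_t^2\le3\bar S$. Thus $\tau$ meets the hypothesis of Lemma A.2.

On $\mathcal X$ we have $v^+\le g|\bar p|+\frac34q\le1$, and so
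$$g^2p^2\le2(v^+)^2+2g^2\kappa^2\le2(v^+)^h+\frac1{8T}.$$
Hence $\tau=T$ on $F^+$, and $F^+$ is determined by the history up to $\tau$. Inequality (3) holds for the point instances too. On a trajectory in $F^+\cap F^-$ it gives $2\bar E\ge2\Delta\kappa T$, that is, $\bar E\ge\sqrt{T/\bar S}/20$. $\square$

**Remarks.** The proof of the second bound does not use $\bar S\ge1$. For the class of all instances with gap at least $\Gamma$, the three bounds extend to any $d,U\ge2$. Pin the extra coordinates to zero by known constraints, and add vacuous unknown constraints $\langle0,x\rangle\le1$. A BIS containing a vacuous constraint has $\zeta_*\ge1$, and the argument for every other BIS is unchanged.

## B Proof of the Lower Bound for DOSS

We prove Theorem 3.3. Write $\Delta=10^{-4}$, $x_t=(p_t,y_t)$ and $q_t=\frac12-y_t$. Then $e(x_t)=\Delta p_t+q_t/4$ and $v(x_t)\ge(p_t-q_t)/4$. In particular,
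$$p_t\le4\big(e(x_t)+v(x_t)\big). \tag{4}$$
The entries of $V_t$ are $V_t^{11}=1+\sum_{s\le t}p_s^2$, $V_t^{12}=\sum_{s\le t}p_sy_s$ and $V_t^{22}=1+\sum_{s\le t}y_s^2$.

We use the following form of the law of the iterated logarithm (e.g. Howard et al., 2021). If the $w_s$ are i.i.d. centred Gaussians and the $c_s\in[-1,1]$ are predictable, then almost surely
$$\Big(\sum_{s\le t}c_sw_s\Big)^2=O\Big(\Big(1+\sum_{s\le t}c_s^2\Big)\log\log t\Big).$$
Fix an outcome on which this holds for $c_s=p_s$ and for $c_s=y_s$, with each noise coordinate. Suppose that $\mathscr E_T=o(\sqrt{T/\log T})$ on this outcome. We derive a contradiction.

**Step 1: The confidence sets.** The supposition gives $\sum_{s\le t}(p_s+q_s)=o(\sqrt t)$. Hence
$$1\le V_t^{11}=o(\sqrt t),\qquad V_t^{12}=o(\sqrt t),\qquad V_t^{22}=(1+o(1))\,t/4 .$$
So $(V^{12}_t)^2/(V^{11}_tV^{22}_t)\to0$, and $V_t$ agrees with its diagonal, as a quadratic form, up to a factor $1+o(1)$. It follows that
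$$(\tfrac14-o(1))\log t\le\omega_t\le(\tfrac38+o(1))\log t. \tag{5}$$

Put $\beta_t=\sqrt{\omega_t/V^{11}_{t-1}}$ and $\epsilon_t=\sqrt{\omega_t/t}$. Uniformly in $x=(p,y)$, we have $\varrho_t(x)=(1+o(1))\psi_t(x)$, where
$$\psi_t(x):=\sqrt{\beta_t^2p^2+4\epsilon_t^2y^2}.$$
On $\mathcal X$, $\psi_t(x)\le\beta_tp+\epsilon_t$.

Next, $\hat\theta_t-\theta=V_{t-1}^{-1}(\sum_{s<t}x_sw_s^0-\theta)$. The iterated logarithm bound and the near-diagonal form of $V_{t-1}$ give
$$(\hat\theta_t-\theta)^\top V_{t-1}(\hat\theta_t-\theta)=O(\log\log t)=o(\omega_t).$$
The same holds for $\hat a_t$. By Cauchy–Schwarz, uniformly over $\mathcal X$,
$$\langle\hat\theta_t,x\rangle+\varrho_t(x)=\langle\theta,x\rangle+(1+o(1))\psi_t(x),\qquad\langle\hat a_t,x\rangle-\varrho_t(x)=\langle a,x\rangle-(1+o(1))\psi_t(x). \tag{6}$$

**Step 2: Rounds with $\beta_t\ge1/40$ are costly.** The point $x'=(\epsilon_t,\frac12)$ violates the constraint by $\epsilon_t/4$, while $\psi_t(x')=\epsilon_t\sqrt{1+\beta_t^2}$. By (6), it is permissible for large $t$. Compare the objective of DOSS at $x_t$ and at $x'$, using $\langle\theta,x_t\rangle\le\langle\theta,x^*\rangle$. This gives
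$$\beta_tp_t/\epsilon_t\ge(1-o(1))\sqrt{1+\beta_t^2}-1-\Delta .$$

Since $\sqrt{1+40^{-2}}-1>3\Delta$, the function $(\sqrt{1+\beta^2}-1-\Delta)/\beta$ has a positive infimum on $[1/40,\infty)$. The function $\sqrt{1+\beta^2}/\beta$ is bounded there. So there is $c_0>0$ such that every late round with $\beta_t\ge1/40$ has
$$e(x_t)\ge\Delta p_t\ge c_0\sqrt{(\log t)/t}.$$

As $\mathscr E_t=o(\sqrt t)$, each late interval $(t/2,t]$ must contain a round $t'$ with $\beta_{t'}<1/40$. By (5), $\omega_t\le2\omega_{t'}$, and $V^{11}$ is nondecreasing. Hence $\beta_t\le\sqrt2/40<1/24$ for all large $t$.

**Step 3: The widths $\beta_t$ cannot stay small.** By (6), for large $t$ the point $x^*$ is permissible and its optimistic reward is at least $\langle\theta,x^*\rangle$. Thus $e(x_t)$ and $v(x_t)$ are both at most $(1+o(1))\psi_t(x_t)$. By (4), $p_t\le12(\beta_tp_t+\epsilon_t)$, and Step 2 gives $p_t\le24\epsilon_t$. Therefore
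$$\sum_{T<t\le2T}p_t^2\le O\Big(\sqrt{\frac{\log T}T}\Big)\,\frac{\mathscr E_{2T}}\Delta=o(1).$$
Summing over dyadic blocks gives $V_T^{11}=o(\log T)$. By (5), $\beta_T\to\infty$, which contradicts Step 2. $\square$

## C Proofs of the Structural Lemmas

**Proof of Lemma 4.1.** (a) Suppose $x\in Q(\zeta)$ has $\langle a^j,x\rangle\ge\alpha^j-\zeta\mathbf 1_U^j$ for some $j\notin J$. Let $x'$ be a vertex maximising $\langle\theta,\cdot\rangle$ over the nonempty polytope
$$\{z:Az\le\alpha+\zeta\mathbf 1_U,\ \langle a^j,z\rangle=\langle a^j,x\rangle\}.$$
At least $d-1$ inequalities other than the $j$th are tight at $x'$. Choose $d-1$ of them, and add $j$. This gives a suboptimal BIS $I$ with $x'\in\mathcal T(\zeta;I)$. So $\zeta\ge\zeta_*(I)$, and
$$\langle\theta,x^*\rangle-\zeta\le P(\zeta;I)\le\langle\theta,x^*\rangle-\gamma(I)+\mathfrak s(I)(\zeta-\zeta_*(I)).$$
As in Lemma 6.9 of GCS, this rearranges to $\zeta\ge\eta_*(I)$. The gap is then at most $\zeta<\Gamma$, a contradiction.

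(b) The inclusion $Q(\zeta)\subset x^*+\zeta K$ is immediate. Conversely, let $u\in\zeta K$, and take the largest $t\in[0,1]$ with $x^*+tu\in Q(\zeta)$. The inequalities of $Q(\zeta)$ that involve $\theta$ or $J$ hold along the whole segment from $x^*$ to $x^*+u$. By (a), all the others are strict at $x^*+tu$. Hence $t=1$.

(c) For $\zeta<\zeta'<\Gamma$, part (b) gives $x^*+(\zeta'/\zeta)(x-x^*)\in\mathcal X$. So $\|x-x^*\|\le2\zeta/\zeta'$. Let $\zeta'\uparrow\Gamma$. $\square$

**Proof of Lemma 4.2.** Part (a) is Lemma 4.1(b) and (a) at $\zeta=\Gamma/2$.

For (b), replace $u$ by $-u$ if necessary, so that $\langle\theta,u\rangle\ge0$. Whenever $t>0$ and $t\|Cu\|_\infty\le\Gamma/2$, part (a) gives $x^*+tu\in\mathcal X$, and so $t|\langle\phi,u\rangle|\le2\beta$. Take the supremum over such $t$. The last two claims follow by taking $\beta=1$, with $\phi=u/\|u\|$ and $\phi=\theta$ respectively. $\square$

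## D Proof of the Upper Bound

We prove Theorem 6.1. Stage 1 costs at most $2T_0$ in $\mathscr E_T$ and $\mathscr S_T$, and at most $4T_0$ in $\mathscr S_T^h$. The same bounds cover the whole run if $T\le T_0$. We may therefore assume $T>T_0\ge\max(d,k)$. The hypothesis on $\xi$ reads $R\varepsilon_0\le\Gamma^2/100$, and $R\ge2$.

### D.1 Identifying the Active Constraints

Except with probability $2(U+1)de^{-L}$, all the empirical means of Stage 1 have error at most $R/\sqrt{n_*}$. The spanner property then gives
$$|\langle\hat\theta-\theta,x\rangle|\le\xi,\qquad|\langle\hat a^i-a^i,x\rangle|\le\xi\qquad\text{for all }x\in\mathcal X,\ i\le U. \tag{7}$$
Assume (7) from now on.

**Lemma D.1.** *$\hat J=J$.*

*Proof.* The point $x^*$ is feasible for the program defining $\hat x$, so (7) gives $\hat x\in Q(2\xi)$. Since $\sqrt\xi\le\Gamma/10$, Lemma 4.1(c) gives $\|\hat x-x^*\|\le4\xi/\Gamma\le\sqrt\xi$. Thus $x^*$ witnesses $j\in\hat J$ for each $j\in J$.

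Conversely, any $x\in\mathcal X$ within $\sqrt\xi$ of $\hat x$ is within $2\sqrt\xi$ of $x^*$, and so lies in $Q(2\sqrt\xi)$. For $j\notin J$, Lemma 4.1(a) and (7) give
$$\langle\hat a^j,x\rangle<\alpha^j-(2\sqrt\xi-\xi)\mathbf 1_U^j\le\alpha^j-\xi\mathbf 1_U^j.$$
Hence $j\notin\hat J$. $\square$

It follows that $H=x^*+W$ and $\hat c=c=Cx^*$. If $W=\{0\}$, the method now plays $x^*$ and we are done. Assume otherwise.

### D.2 The Geometry of the Errors

By Lemma 4.2(b) and (7), every $u\in W$ satisfies
$$\|(\hat C-C)u\|\le\frac{4\varepsilon_0}\Gamma\|Cu\|_\infty\le\frac{\|Cu\|_\infty}{25R}. \tag{8}$$
So the sizes of $Cu$ and $\hat Cu$ agree within a factor of $2$, in both the Euclidean and the maximum norm. In particular, $\hat C$ is injective on $W$. Hence $G\hat C$ is the identity on $W$, and $\hat CG$ is an orthogonal projection. Define
$$\hat\sigma:=\|G^\top\theta\|=\max\{\langle\theta,u\rangle:u\in W,\ \|\hat Cu\|\le1\}\in[\sigma/2,2\sigma].$$

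We measure errors with the symmetric convex set
$$D:=\{u\in W:\|\hat Cu\|_\infty\le1,\ |\langle\theta,u\rangle|\le\hat\sigma\}.$$
Put $r:=\Gamma/(2\max(2,\hat\sigma))$. Since $\hat\sigma\le8/\Gamma$, we have $r\ge\Gamma^2/16\ge3R\varepsilon_0$.

**Lemma D.2.**

*(a) $Gb\in\|b\|D$ for every vector $b$.*

*(b) If $w$ is a $1$-subGaussian vector, then $Gw\in RD$ except with probability $2(U+1)e^{-L}$.*

*(c) If $x\in x^*+\varepsilon D$, then $e(x)\le\hat\sigma\varepsilon$ and $\|C(x-x^*)\|_\infty\le2\varepsilon$. If also $\varepsilon\le r$, then $x\in\mathcal X$, the unknown constraints outside $J$ have slack more than $\Gamma/2$ at $x$, and $v(x)\le2\varepsilon$.*

*Proof.* The rows of the projection $\hat CG$ have norm at most $1$, and $\langle\theta,Gb\rangle=\langle G^\top\theta,b\rangle$. Cauchy–Schwarz gives (a). A union bound over at most $U+1$ subGaussian variables gives (b). Part (c) follows from (8) and Lemma 4.2(a). $\square$

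Let $\bar w_i$ be the mean noise in $\bar s_i$. Consider the following events.

1. $u_j\in RD$ for all $j$, and $G\bar w_i\in(R/\sqrt{n_i})D$ for every completed epoch $i$.
2. $\max_j|\langle\theta,u_j\rangle|\ge\hat\sigma$.
3. $|\hat h_j-\langle\theta,u_j\rangle|\le\tau_n$ for all $j$, after every completed sweep $n$.

Given the history before epoch $i$, the vector $\sqrt{n_i}\,\bar w_i$ is $1$-subGaussian. By Lemma D.2(b), the first event fails with probability at most $2(U+1)(k+T)e^{-L}$.

Given Stage 1, the $\langle\theta,u_j\rangle$ are independent $\mathcal N(0,\hat\sigma^2)$. So the second event fails with probability at most $0.69^k\le e^{-L}$.

The error in $\hat h_j$ is subGaussian with variance proxy $1/(2\lambda^2n)$, and at most $T/2$ pairs $(j,n)$ can occur. So the third event fails with probability at most $Te^{-L}$.

Including (7), the total failure probability is at most $8(U+1)Te^{-L}=\delta$. The rest of the argument is deterministic.

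### D.3 The Cost of Probing

We have $z_0-x^*=G(C-\hat C)x^*$. By (7) and Lemma D.2(a), $z_0\in x^*+\varepsilon_0D$.

At amplitude $r/(2R)\le1$, all the probes lie in $x^*+rD$. By Lemma D.2(c), (7) and $2\xi\le\Gamma/2$, they meet the conditions defining $\lambda$. So $\lambda\ge r/(2R)$, which gives
$$\lambda R\ge\varepsilon_0,\qquad\frac1\lambda\le\frac{32R}{\Gamma^2},\qquad\frac1{\lambda\hat\sigma}\le\frac{16R}{\Gamma\min(\sigma,1)}. \tag{9}$$
Here and below, $1/0=\infty$.

**Safety.** Each probe lies in $x^*+2\lambda RD$. By (7) and the choice of $\lambda$, it satisfies every constraint outside $J$. So it has $e\le2\lambda R\hat\sigma$ and $v\le4\lambda R$. There are at most $2k\lceil B/\lambda\rceil\le4kB/\lambda$ probing rounds. They contribute at most $16kRB=\widetilde O(\sqrt T)$ to $\mathscr S_T$. Since $v^h\le4$, they contribute at most $16kB/\lambda=\widetilde O(B/\Gamma^2)$ to $\mathscr S_T^h$.

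**Efficacy.** Let
$$M:=\min\Big\{\hat\sigma B,\ \frac{16L}{\lambda\hat\sigma}\Big\}.$$
If the stopping rule does not fire after sweep $n$, then events 2 and 3 give $\hat\sigma\le4\tau_n$, that is,
$$n\le\frac{16L}{(\lambda\hat\sigma)^2}. \tag{10}$$
So at most $\min\{B/\lambda,\,16L/(\lambda\hat\sigma)^2\}$ sweeps precede the last one. Each of these costs at most $4k\lambda R\hat\sigma$, and the last costs at most $4k$. Stage 2 therefore contributes at most $4kRM+4k$ to $\mathscr E_T$.

**Outcome.** If the rule fires at sweep $n$ with index $j$, then $|\hat h_j|\ge3\tau_n$, and so
$$\langle\theta,\bar u\rangle\ge|\hat h_j|-\tau_n\ge\tfrac12\big(|\hat h_j|+\tau_n\big)\ge\hat\sigma/2. \tag{11}$$
If all the sweeps are completed without the rule firing, then (10) holds with $n\ge B/\lambda$. In that case $M=\hat\sigma B$.

### D.4 The Cost of Shifted Play

**Lemma D.3.** *For every epoch $i$, $z_i\in x^*+\varepsilon_iD$ and $\tilde z_i\in(x^*+3R\varepsilon_iD)\cap\mathcal X$.*

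*Proof.* We have shown the claim for $z_0$. Suppose it holds for $z_i$. Since $\bar u\in RD$, we get $\tilde z_i\in x^*+3R\varepsilon_iD$. Since $3R\varepsilon_i\le r$, this point lies in $\mathcal X$.

Now $\bar s_i-c=C(\tilde z_i-x^*)+\bar w_i$, and $G\hat C$ is the identity on $W$. Hence
$$z_{i+1}-x^*=G(\hat C-C)(\tilde z_i-x^*)-G\bar w_i .$$
By (8) and Lemma D.2(c), $\|(\hat C-C)(\tilde z_i-x^*)\|\le6\varepsilon_i/25$. So the first term lies in $(\varepsilon_i/4)D$ by Lemma D.2(a). The second lies in $(\varepsilon_i/4)D$ by event 1 and the choice of $n_i$. Thus $z_{i+1}\in x^*+\varepsilon_{i+1}D$. $\square$

If the $t$th round of Stage 3 falls in epoch $i$, then $t\le\sum_{l\le i}n_l\le49R^2/\varepsilon_i^2$. So $\varepsilon_i\le7R/\sqrt t$.

**Safety.** By Lemmas D.3 and D.2(c), this round has $v\le6R\varepsilon_i\le84L/\sqrt t$. For every $h\in(0,2]$, Stage 3 thus contributes at most $(84L)^2T^{1-h/2}(1+\log T)$ to $\mathscr S_T^h$. With §D.3, this proves both safety bounds.

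**Efficacy.** If the stopping rule fired, then (11) gives
$$\langle\theta,\tilde z_i-x^*\rangle\ge-\hat\sigma\varepsilon_i+2\varepsilon_i\cdot\hat\sigma/2=0,$$
so Stage 3 has no efficacy regret. Otherwise $\tilde z_i=z_i$, and Stage 3 costs at most
$$\sum_{t\le T}\frac{7R\hat\sigma}{\sqrt t}\le14R\hat\sigma\sqrt T=14R\,\frac{\sqrt T}B\,M .$$

Since $B\le\sqrt T$, in either case
$$\mathscr E_T\le2T_0+4k+(4k+14)R\,\frac{\sqrt T}B\,M .$$
Finally, $\hat\sigma\le2\sigma$ and (9) give
$$\frac{\sqrt T}B\,M\le\min\Big\{2\sigma\sqrt T,\ \frac{256\,LR\sqrt T}{B\,\Gamma\min(\sigma,1)}\Big\}.$$
This completes the proof of Theorem 6.1. $\square$
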